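\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm}
\usepackage[shortlabels,inline]{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\hat{1}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{problem}[equation]{Problem}
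\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\title{Diagram bases for equivariant layers\\ on arbitrary representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation equivariant linear layers between tensor powers of $\RR^n$ have a basis, the diagram basis, that consists of all Kronecker products of certain tensors that do not factor. We ask up to which tensor order such a basis survives when $\RR^n$ is replaced by an arbitrary representation of a compact group. The classical stable ranges shrink to nothing as the representation grows. We show that there is a range depending only on the group. If the smallest nontrivial irreducible representation has dimension $q$, every representation has a diagram basis up to order $1+\log_2 q$, and for general groups this is optimal within a factor $3+o(1)$. For permutations of $n$ objects the range is at least a constant times $n^{1/5}$, once factors twisted by the sign are admitted. For $\SU(n)$ we determine the range exactly: it is $n+1$. In particular, no ring of invariants of a linear representation of $\SL_n(\CC)$ has a relation of degree less than $n+2$, which is the degree of Cramer's rule.
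\end{abstract}

\section{Introduction}

The design of an equivariant neural network starts with a basis for its linear layers. For the symmetric group $\Sigma_n$ acting on tensor powers of $\RR^n$ there are two standard choices, the orbit basis \cite{maron} and the diagram basis \cite{jones}. Godfrey, Rawson, Brown and Kvinge \cite{godfrey} describe the second one multiplicatively: choose a set partition of the $l$ tensor indices, put a diagonal tensor on each block, and take the Kronecker product. For $l\le n$ these products are linearly independent. Every layer is then a unique combination of tensors that can be contracted one factor at a time.

Features need not live in $\RR^n$. They can be indexed by hyperedges or by permutations, they can transform in a large irreducible representation, and the group can be different. The multiplicative recipe still makes sense. In each order, choose invariant tensors complementary to the span of the Kronecker products, and then form all products of the chosen tensors. These products always span the space of layers. When they are also independent, we say that there is a \emph{diagram basis}.

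How far does this go? If the features embed in $(\RR^n)^{\otimes k}$, the theorem of \cite{godfrey} gives a diagram basis up to order $n/k$. For a typical irreducible representation of $\Sigma_n$ one needs $k$ close to $n$, and nothing is left. One might therefore expect large representations to satisfy extra identities in low order. We show that they do not, apart from identities caused by the sign character.

Let $\ell(G)$ be the largest order up to which \emph{all} representations of a compact group $G$ have diagram bases. Let $q(G)$ be the least dimension of a nontrivial irreducible representation. This paper contributes
\begin{enumerate*}[(i)]
\item the bounds $1+\lfloor\log_2 q(G)\rfloor\le \ell(G)\le q(G)+1$ when $q(G)\ge2$, with groups for which the logarithm is the true order of growth,
\item the bound $\ell(A_n)\ge c\,n^{1/5}$ for the alternating group, which gives a factorized basis of permutation equivariant layers for arbitrary features, and
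\item the exact value $\ell(\SU(n))=n+1$.
\end{enumerate*}

\section{Related Work}

The closest result is the main theorem of \cite{godfrey}, which extends the diagram basis of the partition algebra \cite{jones} and explains the operations used in \cite{pan}. Factorized diagrams for the defining representations of the classical groups are used in \cite{pearce}. Their independence is governed by the second fundamental theorems of invariant theory \cite{weyl}. Near orthogonality of diagrams in large dimension is studied in \cite{harrow,kunisky,foxman}. These works treat a fixed representation and its tensor powers. We know of no earlier lower bound on $\ell(G)$ that grows with the group.

If tensor factors may not be permuted, the invariant tensors of any group form a free associative algebra \cite{kharchenko}. Our question therefore concerns partitions that cross one another. The principle that forms far from being sums of few products behave like independent variables is due to Ananyan and Hochster \cite{ananyan}. It becomes exact in infinitely many variables \cite{erman}, and \cite{danelon} obtains polynomial invariant rings for certain infinite-dimensional groups. In our setting the group is fixed and the number of invariants is unbounded. Derksen \cite{derksen} bounds the degrees of relations among invariants from above, whereas we bound them from below.

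Our proofs borrow several ideas. The use of $q(G)$ to bound correlations follows Gowers \cite{gowers}. For Lie groups we use the Steinberg presentation of a Lie algebra \cite{kassel}, and the method of Garland and \.Zuk for deducing a global fixed point from local spectral gaps \cite{garland,zuk}. The reduction to triples of roots parallels Caputo's treatment of the Kac walk \cite{caputo}.

\section{Background}

Throughout, $G$ is a nontrivial compact group, possibly finite. Representations are finite-dimensional, complex and unitary. Real representations are covered by complexifying them. The equivariant layers $V^{\otimes m}\to V^{\otimes m'}$ are the invariant tensors in $(V^*)^{\otimes m}\otimes V^{\otimes m'}$. We allow any representations $V_1,\dots,V_l$ as the factors, and call $l$ the \emph{order}.

For $B\subseteq[l]=\{1,\dots,l\}$ put
\[
V_B=\bigotimes_{a\in B}V_a,\qquad U_B=(V_B)^G,\qquad \cV=V_{[l]}.
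\]
Let $G_B$ be the copy of $G$ that acts diagonally on the factors in $B$ and trivially on the others. Let $E_B$ be the orthogonal projection onto its fixed vectors.

For set partitions of $[l]$, we write $\cQ\preceq\cP$ if $\cQ$ refines $\cP$. The coarsest common refinement is $\cP\wedge\cQ$, the number of blocks is $|\cP|$, and $\one$ is the partition with one block. Put $U_\cP=\bigotimes_{B\in\cP}U_B$. We view it as a subspace of $\cV$ by returning the factors to their places. The orthogonal projection onto it is $E_\cP=\prod_{B\in\cP}E_B$.

For a partition $\sigma$ of $[M]$, let $d_\sigma\in(\CC^n)^{\otimes M}$ have entry $1$ at the index tuples that are constant on each block of $\sigma$, and entry $0$ elsewhere. It is a Kronecker product of diagonal tensors.

\begin{theorem}[\cite{jones,godfrey}]\label{thm:source}
For $M\le n$ the tensors $d_\sigma$ form a basis of the $\Sigma_n$-invariants in $(\CC^n)^{\otimes M}$.
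\end{theorem}

\section{The algebra of invariant tensors and its connected part}

Kronecker products of invariant tensors are invariant. The following spaces contain what remains after these products are removed.

\begin{definition}
For $B\neq\emptyset$, the space of \emph{connected} tensors is
\[
C_B=\{u\in U_B \mid E_Su=0 \text{ for all } \emptyset\ne S\subsetneq B\}.
\]
Put $C_\cP=\bigotimes_{B\in\cP}C_B$. The tuple $(V_1,\dots,V_l)$ \emph{has a diagram basis} if
\begin{equation}\label{eq:direct}
U_{[l]}=\bigoplus_{\cP}C_\cP .
\end{equation}
\end{definition}

The space $C_B$ is the orthogonal complement in $U_B$ of $\sum_{\emptyset\ne S\subsetneq B}U_S\otimes U_{B\setminus S}$. Hence $C_\cP$ is orthogonal to $U_\cQ$ whenever $\cQ\prec\cP$, and by induction the $C_\cP$ span $U_{[l]}$. Only directness is at issue in \eqref{eq:direct}. When it holds, bases of the spaces $C_B$ multiply out to a basis of $U_{[l]}$.

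\begin{remark}
Any other choice of complements gives a spanning set of the same size, so it gives a basis in the same cases. In Theorem~\ref{thm:source} the complement is the line through the diagonal tensor.
\end{remark}

\begin{problem}
Determine the largest $\ell(G)$ such that every tuple of at most $\ell(G)$ representations of $G$ has a diagram basis.
\end{problem}

We always have $\ell(G)\ge3$. Indeed, a partition of at most three points is determined by its singletons, so the $C_\cP$ are then mutually orthogonal. The next lemma gives two uses of a lower bound on $\ell(G)$. Its proof, and those of the later results, are in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:uses}
Let $l\le\ell(G)$.
\begin{enumerate}[(i)]
\item The number $\dim C_{[l]}$ of connected basis vectors is the joint cumulant of the characters of $V_1,\dots,V_l$ at a Haar random element of $G$.
\item For every representation $V$, a minimal homogeneous generating set of $\CC[V]^G$ satisfies no relation of degree at most $l$.
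\end{enumerate}
\end{lemma}

\section{Diagram bases for all representations}

We begin with bounds that hold for every group.

\begin{theorem}\label{thm:general}
Let $q=q(G)$.
\begin{enumerate}[(i)]
\item If $2^{l-1}\le q$, then $\ell(G)\ge l$.
\item If $q\ge2$, then $\ell(G)\le q+1$.
\item If $G$ is finite and $|G|\ge256$, then $\ell(G)<\log_2|G|+2$.
\end{enumerate}
\end{theorem}

For $G=\SL_2(\mathbb F_p)$ one has $q\ge(p-1)/2$ and $|G|<p^3$. Thus $\ell(G)\le3\log_2q+O(1)$, and the logarithm in (i) cannot be avoided.

For $A_n$ with $n\ge6$ we have $q=n-1$, so the theorem places $\ell(A_n)$ between about $\log_2n$ and $n$. Here the true growth is polynomial.

\begin{theorem}\label{thm:perm}
If $n\ge10^4\,l^5$, then $\ell(A_n)\ge l$.
\end{theorem}

This also describes the layers for $\Sigma_n$. Let the $V_a$ be representations of $\Sigma_n$, and form $C_B$ using the subgroup $A_n$. Since $A_n$ is normal, $\Sigma_n$ preserves $C_B$. It splits as $C_B^+\oplus C_B^-$, with $\Sigma_n$ acting trivially on the first summand and by the sign on the second. Taking $\Sigma_n$-invariants in \eqref{eq:direct} gives the following.

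\begin{corollary}\label{cor:perm}
If $n\ge10^4\,l^5$, then for all representations $V_1,\dots,V_l$ of $\Sigma_n$,
\[
(V_1\otimes\dots\otimes V_l)^{\Sigma_n}=\bigoplus_{\cP}\ \bigoplus_{\epsilon}\ \bigotimes_{B\in\cP}C_B^{\epsilon(B)},
\]
where $\epsilon$ runs over the maps $\cP\to\{+,-\}$ with an even number of minus signs.
\end{corollary}

Our last theorem shows that the upper bound $q+1$ is attained.

\begin{theorem}\label{thm:lie}
Let $G$ be a compact connected simple Lie group of type $A$, $D$ or $E$ and of rank $r$. Then $\ell(G)\ge r+2$. In particular,
\[
\ell(\SU(n))=n+1\qquad\text{for all } n\ge2 .
\]
\end{theorem}

A rational representation of $\SL_n(\CC)$ has the same invariants under $\SU(n)$, so Lemma~\ref{lem:uses} applies to it.

\begin{corollary}\label{cor:rings}
For every rational representation $V$ of $\SL_n(\CC)$, a minimal homogeneous generating set of $\CC[V]^{\SL_n}$ satisfies no relation of degree at most $n+1$.
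\end{corollary}

The bound is sharp, because $n+1$ vectors and one covector $f$ satisfy Cramer's rule
\[
\sum_{a=0}^{n}(-1)^a f(v_a)\det(v_0,\dots,\widehat{v_a},\dots,v_n)=0 .
\]

The three lower bounds have different proofs. For Theorem~\ref{thm:general} we show that the $C_\cP$ are nearly orthogonal. For Theorem~\ref{thm:perm} we reduce to tuples of small irreducible representations, where Theorem~\ref{thm:source} applies. For Theorem~\ref{thm:lie} we use the weights of a maximal torus to replace the triangular relation between the orbit and diagram bases (Proposition~\ref{prop:triangular}).

\section{Conclusion and open questions}

A factorized basis of equivariant layers exists in a range of orders that depends on the group and not on the features. We have found this range exactly for $\SU(n)$, but not for permutations. Our bounds $cn^{1/5}\le\ell(A_n)\le n$ leave a gap, and we expect linear growth. We also do not know the leading constant for $\SL_2(\mathbb F_p)$, or the exact values for orthogonal and symplectic groups. Finally, the basis of \cite{godfrey} exists over every field. Our proofs use positivity and say nothing in positive characteristic.

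\appendix

\section{Two estimates for projections onto invariants}

Let $\delta_B$ be the operator on $\cV$ that multiplies the $W$-isotypic part for $G_B$ by $\dim W$, for every irreducible $W$.

\begin{lemma}\label{lem:overlap}
Let $B,S\subseteq[l]$, and let $\cW$ be a finite set of irreducible representations. If $x\in\cV$ lies in the sum of the $G_B$-isotypic parts with types in $\cW$, then
\[
\|\delta_{B\cap S}E_Sx\|\le|\cW|^{1/2}\,\|\delta_Bx\| .
\]
\end{lemma}

\begin{proof}
Decompose $\cV$ orthogonally into irreducible representations $Y_1\otimes Y_2\otimes Y_3$ of $G_{B\cap S}\times G_{B\setminus S}\times G_{S\setminus B}$. All operators in the statement preserve the summands, so we work in one of them. Put $n_i=\dim Y_i$.

The operator $E_S$ vanishes unless $Y_3\cong Y_1^*$. In that case it projects onto $\iota\otimes Y_2$, where $\iota$ is an invariant unit vector in $Y_1\otimes Y_3$. Let $F$ act on $Y_1\otimes Y_2$ by $(\dim W)^{-2}$ on the isotypic parts with $W\in\cW$, and by $0$ on the others. Its partial trace over $Y_1$ is scalar by Schur's lemma, so
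\[
E_SFE_S=\frac{\tr F}{n_1n_2}\,E_S .
\]
The multiplicity of $W$ in $Y_1\otimes Y_2$ is $\dim\Hom_G(Y_1,W\otimes Y_2^*)\le(\dim W)\,n_2/n_1$. Hence $\tr F\le|\cW|\,n_2/n_1$, and so $\|E_SF^{1/2}\|\le|\cW|^{1/2}/n_1$. Now use $x=F^{1/2}\delta_Bx$.
\end{proof}

\begin{lemma}\label{lem:gap}
In a nontrivial irreducible representation of $\SU(3)$, let $e_1,e_2,e_3$ be the projections onto the fixed vectors of the three root subgroups $\SU(2)$. Then $e_1+e_2+e_3\le5/3$.
\end{lemma}

\begin{proof}
Each $e_i$ preserves the weight spaces, and vanishes on those whose weight is not orthogonal to the $i$-th root. A nonzero weight is orthogonal to at most one of the three roots. So only the zero weight space needs attention.

There the image of $e_i$ consists of the vectors fixed by the stabilizer of the $i$-th coordinate line in $\CC^3$. If this image is nonzero, it is a line, and the representation is spherical for $\CC P^2$. Its zonal function is the normalized Jacobi polynomial
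\[
g\mapsto P^{(1,0)}_p(2|g_{ii}|^2-1)\big/P^{(1,0)}_p(1)
\]
for some $p\ge1$ \cite[Ch.~V, \S4]{helgason}. The cyclic permutation matrices permute the three lines. Evaluating at $g_{ii}=0$ gives unit vectors on these lines with pairwise inner products $c=(-1)^p/(p+1)$. Their Gram matrix has eigenvalues $1+2c\le5/3$ and $1-c\le3/2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{General groups}

\begin{proof}[Proof of Lemma~\ref{lem:uses}]
(i) The number $\dim U_B$ is the Haar average of the product of the characters of the $V_a$, $a\in B$. Taking dimensions in \eqref{eq:direct} for every subtuple gives the relations that define cumulants in terms of moments.

(ii) Take all $V_a=V^*$. For $j\le l$, pass to coinvariants in \eqref{eq:direct} for the group $\Sigma_j$ that permutes the $j$ factors. The left side becomes the degree $j$ part of $\CC[V]^G$. The right side becomes the degree $j$ part of the symmetric algebra on the graded space $\bigoplus_i(C_{[i]})_{\Sigma_i}$. So $\CC[V]^G$ agrees with a polynomial ring in degrees at most $l$.
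\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Group the partitions according to the block $T$ that contains $1$. By induction on $l$, it suffices to show that the $2^{l-1}$ spaces $C_T\otimes U_{[l]\setminus T}$ are independent. Take a vector $w_T$ in each.

Let $T\ne T'$, say with $T\not\subseteq T'$. Then $T\cap T'$ is a nonempty proper subset of $T$. So $w_T$ has no $G_{T\cap T'}$-invariant component, and $\|\delta_{T\cap T'}^{-1}w_T\|\le\|w_T\|/q$. Apply Lemma~\ref{lem:overlap} with $B=T'$, $S=T$, and $\cW$ containing only the trivial representation. It gives
\[
|\langle w_T,w_{T'}\rangle|=|\langle\delta_{T\cap T'}^{-1}w_T,\ \delta_{T\cap T'}E_Tw_{T'}\rangle|\le\|w_T\|\,\|w_{T'}\|/q .
\]
Hence $\|\sum_Tw_T\|^2\ge\bigl(1-(2^{l-1}-1)/q\bigr)\sum_T\|w_T\|^2$, and the constant is positive.

(ii) Let $W$ be irreducible of dimension $q$. The group has no nontrivial one-dimensional representation, so the alternating tensor $\det\in W^{\otimes q}$ is invariant. Take $V_1=W^*$ and $V_2=\dots=V_{q+2}=W$. Let $\iota_a\in C_{\{1,a\}}$ be the identity tensor. The sum $\sum_{a\ge2}(-1)^a\iota_a\otimes\det$ is alternating in $q+1$ copies of $W$, so it vanishes. Its $a$-th term is a nonzero element of $\sum_{\cP\ni\{1,a\}}C_\cP$. Thus \eqref{eq:direct} fails in order $q+2$.

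(iii) Put $p=1/|G|$, and choose $l$ with $2|G|\le2^{l-1}<4|G|$. Suppose $\ell(G)\ge l$, and let every $V_a$ be the regular representation. Then $\dim U_{[j]}=|G|^{j-1}$. Write $\dim C_{[j]}=c_j|G|^{j-1}$, so that $0\le c_j\le1$. Grouping by the block of $1$ gives
\[
c_j=1-p\sum_{i=1}^{j-1}\binom{j-1}{i-1}c_i\qquad(j\le l).
\]
This implies $c_i\ge1-p\,2^{i-1}$. Substituting that bound back in, we get
\[
c_l\le1-p(2^{l-1}-1)+p^23^{l-1}\le-1+p+9\,|G|^{\log_2(3/4)}\le-1+\tfrac1{256}+9(3/4)^8<0 .
\]
This is a contradiction, so $\ell(G)\le l-1<\log_2|G|+2$.
\end{proof}

\subsection{Permutations}

We pass to the dual problem. A family $y=(y_\cR)_{\cR\ne\one}$ with $y_\cR\in U_\cR$ is \emph{consistent} if $E_\cQ y_\cR=y_\cQ$ whenever $\cQ\preceq\cR$. Put $\|y\|^2=\sum_\cR\|y_\cR\|^2$. An \emph{extension} of $y$ is a vector $x\in\cV$ with $E_\cR x=y_\cR$ for all $\cR\ne\one$. A tuple of representations has \emph{extension constant at most $\Lambda$} if every consistent $y$ has an extension of norm at most $\Lambda\|y\|$. This property passes to subrepresentations of the $V_a$, by projecting $x$.

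\begin{lemma}\label{lem:dual}
Suppose that, for every tuple of at most $l$ representations, every consistent family has an extension. Then $\ell(G)\ge l$.
\end{lemma}

\begin{proof}
By induction on $l$, we have $U_\cR=\bigoplus_{\cP\preceq\cR}C_\cP$ for $\cR\ne\one$. Suppose $\sum_\cP v_\cP=0$ with $v_\cP\in C_\cP$. Then $v_{\one}=0$ by orthogonality. Define $y_\cR\in U_\cR$ by requiring $\langle y_\cR,c\rangle=\langle v_\cP,c\rangle$ for all $c\in C_\cP$ and all $\cP\preceq\cR$. This family is consistent. If $x$ extends it, then $0=\langle x,\sum v_\cP\rangle=\sum\|v_\cP\|^2$.
\end{proof}

The next result reduces all representations to small ones. It holds for any compact group.

\begin{proposition}\label{prop:small}
Let $b$ be the number of partitions of $[l]$. Suppose that $G$ has $N<\infty$ irreducible representations of dimension at most $D$, and that every tuple of at most $l$ of them has extension constant at most $\Lambda$, where $\Lambda\ge1$. Put $\Gamma=2b^{3/2}l\sqrt N\,\Lambda$. If $D\ge\Gamma^l$, then $\ell(G)\ge l$.
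\end{proposition}

\begin{proof}
Let $y$ be a consistent family of norm $1$ for arbitrary $V_1,\dots,V_l$. We will find $x$ such that the family $(E_\cR x)_\cR$ is within $1/2$ of $y$. Then no unit consistent family is orthogonal to all families $(E_\cR x)_\cR$, so every consistent family has an extension. The same argument covers shorter tuples, and Lemma~\ref{lem:dual} finishes the proof.

\emph{Construction.} Put $m_\cP=\max_{B\in\cP}\delta_B$, a maximum of commuting operators. Let $\Pi_\cP$ be its spectral projection for the interval $[1,D]$. Set $x_{\one}=0$. We define $x_\cP$ by induction on $|\cP|$. The vectors
\[
t_{\cR,\cP}=y_\cR-E_\cR\sum_{\cQ\succ\cP}x_\cQ\qquad(\cP\preceq\cR\prec\one)
\]
form a consistent family for the tuple $(V_B)_{B\in\cP}$. Decompose each $V_B$ orthogonally into irreducibles. This splits $\cV$ into orthogonal summands that are preserved by these $E_\cR$, and $m_\cP$ is scalar on each. Extend the family on every summand where $m_\cP\le D$, and take $0$ on the others. We obtain $x_\cP=\Pi_\cP x_\cP$ with
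\begin{equation}\label{eq:local}
E_\cR x_\cP=\Pi_\cP t_{\cR,\cP},\qquad
\|m_\cP x_\cP\|\le\Lambda\sqrt b\,\max_\cR\|m_\cP\Pi_\cP t_{\cR,\cP}\| .
\end{equation}

\emph{Errors.} For $\cP\preceq\cR\prec\one$ define
\[
z_{\cR,\cP}=\mathbf 1_{\cP=\cR}\,y_\cR-\sum_{\cQ\succ\cP,\ \cQ\wedge\cR=\cP}E_\cR x_\cQ,\qquad
f_{\cR,\cP}=z_{\cR,\cP}-E_\cR x_\cP,\qquad
s_{\cR,\cP}=\sum_{\cP\prec\cP'\preceq\cR}f_{\cR,\cP'} .
\]
Sort the partitions $\cQ$ by the value of $\cQ\wedge\cR$. This gives $t_{\cR,\cP}=z_{\cR,\cP}+s_{\cR,\cP}$. With \eqref{eq:local} and $x=\sum_\cP x_\cP$, it also gives
\begin{equation}\label{eq:errors}
f_{\cR,\cP}=(1-\Pi_\cP)z_{\cR,\cP}-\Pi_\cP s_{\cR,\cP},\qquad
y_\cR-E_\cR x=\sum_{\cP\preceq\cR}f_{\cR,\cP} .
\end{equation}

\emph{Estimates.} Suppose $\cQ\wedge\cR=\cP$. Each block of $\cP$ has the form $B\cap S$ with $B\in\cQ$ and $S\in\cR$. The projections for the other blocks of $\cR$ commute with $\delta_{B\cap S}$. Applying Lemma~\ref{lem:overlap} to each block therefore gives
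\begin{equation}\label{eq:step}
\|m_\cP E_\cR x_\cQ\|\le\sum_{B\cap S\in\cP}\|\delta_{B\cap S}E_Sx_\cQ\|\le l\sqrt N\,\|m_\cQ x_\cQ\| .
\end{equation}

We claim that $\|m_\cP x_\cP\|$ and $D\|f_{\cR,\cP}\|$ are at most $\Gamma^{|\cP|-1}$. Let $|\cP|=j\ge2$, and assume the claim for partitions with fewer blocks. Since $m_\cR y_\cR=y_\cR$, inequality \eqref{eq:step} and the induction hypothesis give
\[
\|m_\cP z_{\cR,\cP}\|+D\|s_{\cR,\cP}\|\le bl\sqrt N\,\Gamma^{j-2}+b\,\Gamma^{j-2}\le2bl\sqrt N\,\Gamma^{j-2}.
\]
The left side bounds $D\|f_{\cR,\cP}\|$, by \eqref{eq:errors}. It also bounds $\|m_\cP\Pi_\cP t_{\cR,\cP}\|$. The claim now follows from \eqref{eq:local}.

By \eqref{eq:errors}, the distance from $(E_\cR x)_\cR$ to $y$ is at most $b^{3/2}\Gamma^{l-1}/D\le1/2$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $G=A_n$ with $n\ge4$, and let $M=jk\le n/2$. The tuple of $j$ copies of $(\CC^n)^{\otimes k}$ has extension constant at most $j^je^{M^2/(2n)}$.
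\end{lemma}

\begin{proof}
The group $A_n$ is $(n-2)$-transitive, so here it has the same invariants as $\Sigma_n$. An invariant tensor $v$ is a function $v(\tau)$ of the equality pattern $\tau$ of an index tuple, where $\tau$ is a partition of $[M]$. Regard a partition $\cR$ of $[j]$ as a partition of the $M$ positions. Define an operator $\Delta_\cR$ on $U_{[j]}$ by $(\Delta_\cR v)(\tau)=v(\tau\wedge\cR)$. Then $\Delta_\cR d_\sigma=d_\sigma$ if $\sigma\preceq\cR$, and $\Delta_\cR d_\sigma=0$ otherwise.

A pattern $\sigma\preceq\cR$ with $t$ blocks belongs to $n(n-1)\cdots(n-t+1)$ index tuples. At most $n^t$ index tuples have a pattern $\tau$ with $\tau\wedge\cR=\sigma$. Therefore
\[
\|\Delta_\cR\|^2\le\prod_{i<M}(1-i/n)^{-1}\le e^{M^2/n}.
\]

Let $c_\cR=(-1)^{|\cR|}(|\cR|-1)!$. This is minus the M\"obius function of the interval $[\cR,\one]$, so $\sum_{\cQ\preceq\cR\prec\one}c_\cR=1$ for each $\cQ\neq\one$. Given a consistent family $y$, put
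\[
x=\sum_{\cR\ne\one}c_\cR\,\Delta_\cR^*y_\cR .
\]
Since $\sum|c_\cR|\le j^j$, the norm of $x$ satisfies the required bound.

Given $\sigma$, let $\cQ$ be the finest partition of $[j]$ with $\sigma\preceq\cQ$, and suppose $\cQ\ne\one$. By consistency, $\langle y_\cR,d_\sigma\rangle$ has the same value for all $\cR$ with $\cQ\preceq\cR\prec\one$. Hence $\langle x,d_\sigma\rangle$ has this value too. The $d_\sigma$ with $\sigma\preceq\cR$ span $U_\cR$ by Theorem~\ref{thm:source}. So $E_\cR x=y_\cR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
We may assume $l\ge2$. Put $k=100\,l^2$ and $D=l^{30l^2}$.

Each irreducible representation of $A_n$ is one of at most two constituents, of equal dimension, of a Specht module $S^\lambda$. We may take the first row of $\lambda$ to be at least as long as the first column. Then $\lambda_1\ge\sqrt n\ge k\sqrt l$.

Suppose $n-\lambda_1\ge k$. Then $\lambda$ contains a diagram made of its first row and $k$ further cells. Place $1,\dots,k$ at the start of that row, and choose any $k$ of the remaining $\lambda_1$ entries for the further cells. Each choice yields a standard tableau. Hence
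\[
\dim S^\lambda\ge\binom{\lambda_1}{k}\ge l^{k/2}>2D .
\]

So each irreducible representation of dimension at most $D$ comes from a $\lambda$ with $n-\lambda_1<k$. By Young's rule it occurs in $(\CC^n)^{\otimes k}$. An integer $i$ has at most $e^{3\sqrt i}$ partitions, so $N\le2ke^{3\sqrt k}$ and $\sqrt N\le15\,l\cdot l^{22l}$.

We have $lk\le n/2$ and $(lk)^2/(2n)\le l/2$. Lemma~\ref{lem:stable} therefore allows $\Lambda=l^{2l}$. With $b\le l^l$ we get $\Gamma\le30\,l^2\cdot l^{25.5\,l}\le l^{30l}$. Thus $\Gamma^l\le D$, and Proposition~\ref{prop:small} applies.
\end{proof}

\subsection{Lie groups}

Let $G$ be as in Theorem~\ref{thm:lie}, with $r\ge2$. Fix a maximal torus, and let $\fa$ be the rational span of the roots. Choose Chevalley root vectors $X_\alpha$. Thus $[X_\alpha,X_\beta]=N_{\alpha\beta}X_{\alpha+\beta}$ for $\beta\ne\pm\alpha$, where the right side is $0$ if $\alpha+\beta$ is not a root. Write $X^S_\alpha$ for the action of $X_\alpha$ through $G_S$. A \emph{plane} will mean the span of two independent roots. Every plane has type $A_2$ or $A_1\times A_1$.

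Taking weight spaces in each factor gives an orthogonal decomposition $\cV=\bigoplus_\mu\cV_\mu$, with $\mu=(\mu_1,\dots,\mu_l)$. We call $\mu$ a weight and regard it as the linear map $\QQ^l\to\fa$, $c\mapsto\sum_ac_a\mu_a$. Let $K_\cP\subseteq\QQ^l$ be the span of the indicator vectors $\mathbf 1_B$ of the blocks of $\cP$. Every weight that occurs in a vector of $U_\cP$ satisfies $\ker\mu\supseteq K_\cP$.

\begin{proposition}\label{prop:triangular}
Let $|\cP|\ge l-r$ and $u\in U_\cP$. If no weight with $\ker\mu=K_\cP$ occurs in $u$, then $u\in\sum_{\cQ\prec\cP}U_\cQ$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lie}, given Proposition~\ref{prop:triangular}]
The case $r=1$ follows from $\ell(G)\ge3$. Let $r\ge2$ and $l\le r+2$. Suppose $\sum_\cP v_\cP=0$ with $v_\cP\in C_\cP$ not all zero. By orthogonality $v_{\one}=0$. Choose $\cP$ maximal with $v_\cP\ne0$. Then $|\cP|\ge2\ge l-r$.

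A weight with kernel $K_\cP$ can occur in $v_\cQ$ only if $\cQ\succeq\cP$. So it occurs in no other term of the relation, and therefore it does not occur in $v_\cP$. The proposition puts $v_\cP$ in $\sum_{\cQ\prec\cP}U_\cQ$. This space is orthogonal to $C_\cP$, a contradiction.

For $\SU(n)$ we have $r=n-1$ and $q=n$. Theorem~\ref{thm:general}(ii) gives the matching upper bound.
\end{proof}

To prove the proposition, we will show that each component of $u$ with smallest kernel extends to a tensor in some $U_\cQ$, and then subtract that tensor.

For subspaces $K\subseteq\QQ^l$ and $L\subseteq\fa$, let $\pi_{K,L}$ be the projection onto the sum of the $\cV_\mu$ with $\mu^{-1}(L)=K$. We abbreviate $L=\QQ\alpha$ to $\alpha$. We use three facts.

\begin{enumerate}[label=(W\arabic*)]
\item If $\alpha\in L$, then $X_\alpha^S$ commutes with $\pi_{K,L}$, because it does not change $\mu$ modulo $L$.
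\item For fixed $K$, grade $\cV$ by $\mu|_K\in K^*\otimes\fa$. Then $X_\alpha^{\{a\}}$ has degree $\lambda_a\otimes\alpha$, where $\lambda_a\in K^*$ is the $a$-th coordinate function.
\item The roots outside any proper subspace $M\subset\fa$ span $\fa$.
\end{enumerate}

For (W3), let $M'\neq0$ be their span. Suppose a root $\gamma\in M$ is not orthogonal to some root $\beta\notin M$. Reflecting $\beta$ in $\gamma$ gives another root outside $M$, so $\gamma\in M'$. Thus every root lies in $M'$ or is orthogonal to $M'$. Irreducibility of the root system gives $M'=\fa$.

Call $\eta\in\cV$ \emph{$(\cQ,j)$-invariant} if
\[
\pi_{K,\alpha}X_\alpha^B\eta=0\quad\text{for all roots $\alpha$, all $B\in\cQ$ and all $K$ with $\dim K\le j$.}
\]
A $(\cQ,l)$-invariant vector is killed by every $X^B_\alpha$, so it lies in $U_\cQ$.

\begin{lemma}\label{lem:extend}
Let $j\ge l-r+2$, and let $\eta$ be $(\cQ,j-1)$-invariant. There is a vector $\zeta$, involving only weights with $\dim\ker\mu=j$, such that $\eta+\zeta$ is $(\cQ,j)$-invariant.
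\end{lemma}

\begin{proof}
A weight with kernel $K$ enters the equations indexed by $K'$ only if $K\subseteq K'$. So we may treat each $K$ of dimension $j$ separately. Fix one, and use the grading (W2). Write $\pi_L=\pi_{K,L}$, and let $\cH$ be the sum of the $\cV_\mu$ with $\ker\mu=K$. The degree zero part of $\pi_L\cV$ is $\pi_L\cH$.

For a pair $i=(B,\lambda)\in\cQ\times K^*$, put
\[
X_\alpha^i=\sum_{a\in B,\ \lambda_a=\lambda}X_\alpha^{\{a\}},
\]
and let $\omega_\alpha^i$ be the component of $X_\alpha^B\eta$ of degree $\lambda\otimes\alpha$. Both vanish for all $i$ outside a finite set $I$. For a line or plane $L$ spanned by roots, call $\zeta\in\cH$ an \emph{$L$-solution} if
\[
\pi_L(X_\alpha^i\zeta+\omega_\alpha^i)=0\quad\text{for all roots $\alpha\in L$ and all $i\in I$.}
\]
All degrees in $\pi_\alpha\cV$ have the form $\lambda\otimes\alpha$. Summing over $\lambda$, we see that it suffices to find one $\zeta$ that is an $\alpha$-solution for every root $\alpha$.

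\emph{Step 1: commutation relations.} Let $L$ be a plane and $\alpha\in L$ a root. If $\mu^{-1}(L)=K$ and $\mu(K)\not\subseteq\QQ\alpha$, then $\mu^{-1}(\QQ\alpha)\subsetneq K$. The hypothesis on $\eta$ therefore gives
\[
\pi_LX_\alpha^B\eta=\sum_\lambda\pi_L\omega_\alpha^{(B,\lambda)}.
\]
Define operators on $\pi_L\cV\oplus\CC$ by
\[
Y_\alpha^i(v,t)=(X_\alpha^iv+t\,\pi_L\omega_\alpha^i,\ 0).
\]
We claim that for independent roots $\alpha,\beta\in L$,
\begin{equation}\label{eq:steinberg}
[Y_\alpha^i,Y_\beta^{i'}]=\mathbf 1_{i=i'}\,N_{\alpha\beta}Y^i_{\alpha+\beta}.
\end{equation}
This is clear on $\pi_L\cV$. To check it on $(0,1)$, let $i=(B,\lambda)$ and $i'=(B',\lambda')$. Apply the identity $[X_\alpha^B,X_\beta^{B'}]=\mathbf 1_{B=B'}N_{\alpha\beta}X^B_{\alpha+\beta}$ to $\pi_L\eta$, and take the component of degree $\lambda\otimes\alpha+\lambda'\otimes\beta$. Since $\alpha$ and $\beta$ are independent, this degree determines $(\lambda,\lambda')$, and it lies in $K^*\otimes(\alpha+\beta)$ only if $\lambda=\lambda'$. This proves \eqref{eq:steinberg}.

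\emph{Step 2: planes of type $A_2$ have solutions.} Fix $i$, and put $h_\alpha=[Y_\alpha^i,Y^i_{-\alpha}]$. For $\beta\ne\pm\alpha$, the Jacobi identity expands $[h_\alpha,Y_\beta^i]$ into brackets covered by \eqref{eq:steinberg}. So it equals $\langle\beta,\alpha^\vee\rangle Y^i_\beta$, as in $\mathfrak{sl}_3$. The same formula follows for $\beta=\pm\alpha$, because $Y^i_{\pm\alpha}$ is, up to sign, a bracket of two of the other four operators.

The Chevalley--Serre relations follow, so the $Y_\alpha^i$ define a representation of $\mathfrak{sl}_3$. The representations for $i\ne i'$ commute: $Y^i_\alpha$ commutes with the $Y^{i'}_\beta$ for $\beta\ne\pm\alpha$, and these generate. We obtain a representation of the semisimple Lie algebra $\mathfrak{sl}_3^{\,I}$.

By complete reducibility, the submodule $\pi_L\cV$ has an invariant complement. It is spanned by a vector $(\zeta,1)$, which is killed by every $Y^i_\alpha$. Since $X^i_\alpha$ and $\omega^i_\alpha$ have the same degree, the degree zero part of $\zeta$ is an $L$-solution. Call it $\zeta_L$.

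\emph{Step 3: lines have solutions.} Suppose $\mu^{-1}(\QQ\alpha)=K$. Then $M=\im\mu+\QQ\alpha$ has dimension $l-j+1<r$. By (W3) applied to $\alpha^\perp$, some root $\beta\notin M$ is not orthogonal to $\alpha$. The plane spanned by $\alpha$ and $\beta$ meets $M$ only in $\QQ\alpha$. Hence
\begin{equation}\label{eq:room}
\mu^{-1}(\QQ\alpha)=K\ \Longrightarrow\ \mu^{-1}(L)=K\text{ for some plane $L\ni\alpha$ of type $A_2$.}
\end{equation}
The equations for an $\alpha$-solution split according to the class of $\mu$ modulo $\QQ\alpha$, and one $L$ in \eqref{eq:room} serves for a whole class. On each class take the corresponding component of $\zeta_L$. The sum of these components is an $\alpha$-solution $\zeta_\alpha$.

For any plane $L\ni\alpha$ we have $\pi_L=\pi_L\pi_\alpha$ in the degrees $\lambda\otimes\alpha$. So the operators $Y^i_{\pm\alpha}$ kill $(\pi_L\zeta_\alpha,1)$.

\emph{Step 4: planes of type $A_1\times A_1$ have solutions.} Let the roots in $L$ be $\pm\alpha$ and $\pm\beta$. The $Y^i_{\pm\alpha}$ agree with $X^i_{\pm\alpha}$ on $\pi_L\cV$ and kill a complementary line, by Step 3. So they define a representation of $\mathfrak{sl}_2^{\,I}$. The same holds for $\beta$, and the two representations commute by \eqref{eq:steinberg}. Complete reducibility gives an $L$-solution $\zeta_L$, as in Step 2.

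\emph{Step 5: gluing.} Let $e_\alpha$ be the orthogonal projection onto the common kernel of the $X^i_{\pm\alpha}$, $i\in I$. It preserves degrees, and it commutes with $\pi_L$ when $\alpha\in L$. Thus $p_\alpha=(1-e_\alpha)\pi_\alpha$ is an orthogonal projection of $\cH$. A vector $\zeta\in\cH$ is an $\alpha$-solution exactly when
\[
\rho_\alpha:=p_\alpha(\zeta-\zeta_\alpha)=0 .
\]
From now on, sums run over positive roots. Choose $\zeta\in\cH$ to minimize $\sum_\alpha\|\rho_\alpha\|^2$. Then $\sum_\alpha\rho_\alpha=0$.

Fix $\mu$ with kernel $K$, and write $\rho_\alpha(\mu)$ for the component in $\cV_\mu$. It vanishes if $\alpha\in\im\mu$. Sort the other roots into classes of roots that are proportional modulo $\im\mu$. In the expansion of $0=\|\sum_\alpha\rho_\alpha(\mu)\|^2$, the pairs within one class contribute a squared norm. So the pairs from different classes contribute a total that is at most $0$. These are exactly the pairs that span a plane $L$ with $\mu^{-1}(L)=K$. Summing over $\mu$ gives
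\begin{equation}\label{eq:garland}
\sum_{L}\ \sum_{\substack{\alpha,\beta\in L\\ \alpha\ne\beta}}\langle\pi_L\rho_\alpha,\pi_L\rho_\beta\rangle\le0 ,
\end{equation}
where $L$ runs over all planes.

Fix $L$, and put $\theta=\pi_L(\zeta-\zeta_L)$. For $\alpha\in L$, the vector $\pi_L(\zeta_L-\zeta_\alpha)$ is killed by every $X^i_{\pm\alpha}$. Hence $\pi_L\rho_\alpha=(1-e_\alpha)\theta$.

If $L$ has type $A_1\times A_1$, the two projections $1-e_\alpha$ and $1-e_\beta$ commute. So the inner sum in \eqref{eq:garland} is nonnegative.

If $L$ has type $A_2$, put $H=\sum_{\alpha\in L}(1-e_\alpha)$, and decompose $\cV$ into irreducible representations of $\SU(3)^I$. On trivial summands $H=0$. On any other summand some factor $\SU(3)$ acts nontrivially, and $e_\alpha$ is at most the corresponding projection for that factor. There Lemma~\ref{lem:gap} gives $H\ge4/3$. So the inner sum is
\[
\langle\theta,(H^2-H)\theta\rangle\ge\tfrac13\langle\theta,H\theta\rangle=\tfrac13\sum_{\alpha\in L}\|\pi_L\rho_\alpha\|^2 .
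\]

Now \eqref{eq:garland} forces $\pi_L\rho_\alpha=0$ for every plane $L\ni\alpha$ of type $A_2$. By \eqref{eq:room}, every $\rho_\alpha$ is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triangular}]
Suppose $u\ne0$, and let $j$ be the least value of $\dim\ker\mu$ among its weights. Then $j\ge|\cP|+1\ge l-r+1$. Let $K$ be a kernel of dimension $j$ that occurs, and put $u_K=\pi_{K,0}u$. Let $\cQ$ be the partition of $[l]$ in which $a$ and $a'$ share a block when $\lambda_a=\lambda_{a'}$. Then $K_\cP\subsetneq K\subseteq K_\cQ$, so $\cQ\prec\cP$.

For every root $\alpha$, minimality of $j$ gives $\pi_{K,\alpha}u=\pi_{K,\alpha}u_K$. This vector has degree zero. By (W1) it is killed by $X_{\pm\alpha}^{[l]}=\sum_{B\in\cQ}X_{\pm\alpha}^B$. The summands have distinct degrees by (W2), so each of them kills it. Also $\pi_{K',\alpha}u_K=0$ for every other $K'$ of dimension at most $j$. Hence $u_K$ is $(\cQ,j)$-invariant.

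Apply Lemma~\ref{lem:extend} for $j+1,\dots,l$ in turn. This produces $\tilde u_K\in U_\cQ$ that differs from $u_K$ only at weights with $\dim\ker\mu>j$. Do this for each $K$ of dimension $j$ that occurs. Then $u-\sum_K\tilde u_K$ lies in $U_\cP$, and all its weights have $\dim\ker\mu>j$. After at most $l$ such steps nothing is left.
\end{proof}

\section{Examples}

\subsection{The sign representation}

Let $G=\Sigma_n$ with $n\ge2$, and let $V_1,\dots,V_4$ be the sign representation. Each $C_{\{a,a'\}}$ is a line, and the three pairings of $[4]$ give the same line $U_{[4]}$. So $\ell(\Sigma_n)=3$, and the twisted factors in Corollary~\ref{cor:perm} are necessary. In that corollary, this tensor is counted once, as a product of four twisted factors.

\subsection{Features indexed by permutations}

Let each $V_a$ be the regular representation of $A_n$, and put $g=n!/2$. Theorem~\ref{thm:source} gives no information here. For $n\ge9$, Theorem~\ref{thm:general} gives a diagram basis for the $g^3$-dimensional space of layers $V^{\otimes2}\to V^{\otimes2}$. By Lemma~\ref{lem:uses}, exactly $7g^2-12g+6$ of its elements are Kronecker products. The contrast with $V=\RR^n$, where only one basis vector fails to factor, is explained by the same lemma: the first $n$ cumulants of the number of fixed points of a random element of $\Sigma_n$ all equal $1$.

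\subsection{Weights and the orbit basis}

Let $G=\SU(n)$ with $n\ge3$. Take $V_1=V_3=\CC^n$ and $V_2=V_4=(\CC^n)^*$, and let $\cP=\{\{1,2\},\{3,4\}\}$. The space $C_\cP$ is spanned by $d_\cP=\sum_{i,j}e_i\otimes e_i^*\otimes e_j\otimes e_j^*$. The term indexed by $(i,j)$ has weight $(\varepsilon_i,-\varepsilon_i,\varepsilon_j,-\varepsilon_j)$, whose kernel is $K_\cP$ exactly when $i\ne j$. So the component tested in Proposition~\ref{prop:triangular} is the orbit basis vector for $\cP$.

\end{document}
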